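# Ladder Boosting GMM: A Sharp Condition for Selecting Valid and Relevant Instruments with One Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of valid and relevant instruments from exponentially many candidates in a linear model with one endogenous regressor. The instruments known to be valid may be weak or absent, and most candidates may be invalid. We introduce Ladder Boosting (LB), which tests candidates from the weakest to the strongest and uses each accepted one to sharpen the next test. Under second moment conditions and a bound on the coefficient, LB makes no selection error with high probability, provided violations of exogeneity exceed an explicit threshold. The threshold depends on the widest gap among the strengths of the valid instruments. In Gaussian models we prove lower bounds matching each of its terms. For a fixed number of valid instruments with nonzero, polynomially scaled strengths, this yields a necessary and sufficient condition for consistent selection. We also show that the selection theorem for Double Boosting fails in high dimensions as stated.

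**Key Words:** High dimensional instruments, Invalid instruments, Weak instruments, Boosting, Minimax lower bounds.

**JEL Classification:** C1, C26, C5

## 1 Introduction

Belloni, Chen, Chernozhukov, and Hansen (2012) and Ng and Bai (2008) show how Lasso and boosting can extract a first stage from a long list of instruments. Both take every instrument to be valid. The longer the list, the harder that is to believe.

One response is to start from a "sure" set of instruments known to be valid and to judge the others against it. Liao (2013) and Cheng and Liao (2015) do so by penalized GMM, with fewer moments than observations. Gautier and Tsybakov (2018) detect invalid instruments in high dimensions from a pilot estimator.

Lee and Xu (2018, LX henceforth) propose Double Boosting (DB). Their main result, Theorem 2, states that with a strong sure set each iteration of DB picks a valid and strongly relevant instrument with probability approaching one, even among exponentially many candidates. Hao and Lee (2024) develop the method further. Our comments on DB concern the 2018 statement.

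The closest established result that we know is due to Chang, Shi, and Zhang (2023). For $\ell$ moments and a low dimensional parameter, their Proposition 3.1 assumes a strongly identifying sure set, $\log \ell=o(n^{1/3})$, fewer than order $\sqrt n$ invalid moments, and violations of larger order than $\sqrt{(\log \ell)/n}$. They allow nonlinear models and several parameters, which we do not.

Another response replaces the sure set by a majority, plurality or sparsity rule. See Kang, Zhang, Cai, and Small (2016), Guo, Kang, Cai, and Small (2018), Lin, Windmeijer, Song, and Fan (2024), and, for very many candidates, Zhang, Wang, Volgushev, and Kong (2022).

We show that neither a strong sure set nor a counting rule is necessary. A weak valid instrument can check a somewhat stronger candidate, which can then check a stronger one. What matters is the widest gap in this ladder. Our results are as follows.

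1. **A finite sample guarantee.** Under second moment conditions, Theorem 1 gives a size of violation above which every decision of our algorithm is correct with high probability. The algorithm needs to know neither that size nor the ladder. Of the $\ell$ candidates, only those that are shortlisted or detectably correlated with the regressor are counted in the bound.
2. **Exact selection in the setting of LX.** Suppose the sure set is strong and the instrument Gram matrix has eigenvalues bounded below. Corollary 1 recovers the whole set of valid and strongly relevant instruments when $\log\ell=O(n^{1-\eta})$ and violations are at least of order $n^{-\delta}$, for any $\delta<1/2$. The number of invalid instruments is unrestricted. A threshold of order $\sqrt{(\log\ell)/n}$ would require $\delta<\eta/2$ at the largest $\ell$.
3. **The exact boundary.** Theorem 2 gives lower bounds for all selection rules. With a fixed number of valid instruments of nonzero strengths $n^{-\alpha_j}$, Corollary 2 shows that consistent selection is possible if and only if $\delta+w<1/2$. Here $w$ is the widest gap between the exponents of the sure set and of the stronger detectable valid instruments.

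Several ingredients are borrowed. Screening for relevance before testing validity is used by Guo et al. (2018). Comparing estimates in order of precision goes back to Lepski (1990), and spending error probability according to information to Lan and DeMets (1983). We also use medians of means (see Lugosi and Mendelson 2019), the Frank–Wolfe algorithm (see Jaggi 2013), and a mixture argument in the style of Ingster, Tsybakov, and Verzelen (2010). To our knowledge, the gap condition and its optimality are new.

Section 2 sets up the model. Section 3 examines DB. Section 4 presents LB and its guarantees, and Section 5 the lower bounds. Section 6 concludes, and Section 7 contains the proofs.

## 2 Model

We observe $2n$ independent copies of $(y,x,z)$, split into two halves of size $n$. Here $x$ is a scalar, $z\in\mathbb R^\ell$, and the distribution may depend on $n$. The model is
$$y=\beta x+u .$$
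Write
$$\pi_j=E(z_jx),\qquad \Gamma_j=E(z_jy),\qquad b_j=E(z_ju)=\Gamma_j-\beta\pi_j .$$
We call $|\pi_j|$ the *strength* of instrument $j$ and $|b_j|$ its *violation*. The norm $\|\cdot\|$ is Euclidean, and $\log^+t=\max(\log t,0)$.

The sure set $\mathcal S$ is known and may be empty. Let $q=\max(1,|\mathcal S|)$, and let $\mathcal D$ be the complement of $\mathcal S$. The set $\mathcal V\supseteq\mathcal S$ of valid instruments is unknown. For a screening level $\lambda\in(0,\infty]$, put
$$\mathcal H=\mathcal S\cup\{j\in\mathcal V:|\pi_j|\ge\lambda/2\}.$$

**Assumption 1:** *$|\beta|\le1$, and $E[(a'z)^2(x^2+y^2)]\le K^2\|a\|^2$ whenever $a$ is a coordinate vector or is supported on $\mathcal H$.*

**Assumption 2:** *$|b_j|\le K/\sqrt n$ for $j\in\mathcal V$, and $\|b_{\mathcal H}\|\le K/\sqrt n$.*

Any known bound on $\beta$ can be reduced to one by rescaling $y$. Instruments outside $\mathcal H$ may be arbitrarily correlated. Assumption 2 holds if valid instruments have $b_j=0$, and it also tolerates small violations.

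**Definition 1 (Ladder):** The *rungs* are the instruments $j\in\mathcal V\setminus\mathcal S$ with $|\pi_j|\ge2\lambda$. Let their strengths be $\mu_1\le\dots\le\mu_s$, and let $\mu_{s+1}=\max_{j\le\ell}|\pi_j|$. The *information* after $k$ rungs and the $k$-th *gap* are
$$I_k=\frac{K^2}{n}+\|\pi_{\mathcal S}\|^2+\sum_{i\le k}\mu_i^2,\qquad g_k=\frac{\mu_k}{\sqrt{I_{k-1}}}. \tag{1}$$
The *widest gap* is $G=\max(2,g_1,\dots,g_{s+1})$, and the *range* is $\Lambda=\log(8K^2/I_0)$.

The term $K^2/n$ is the information in the bound on $\beta$. Assumption 1 gives $|\pi_j|\le K$ and $\|\pi_{\mathcal H}\|\le K$. Hence
$$\log4\le2\log G\le\Lambda\le\log(8n). \tag{2}$$

For the asymptotic results we use a uniform version of the local-to-zero setting of LX. The positive constants $c,C$ do not depend on $n$.

**Assumption 3:**

*(a) $\log\ell\le Cn^{1-\eta}$ for some $\eta\in(0,1)$. The quantities $q$, $|\beta|$ and $E[z_j^2(x^2+y^2)]$ are at most $C$. The $z_j$ are uniformly sub-Gaussian with $Ez_j^2=1$, and the eigenvalues of $\Sigma=E(zz')$ are at least $c$.*

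*(b) $x=\gamma'z+r+v$, where $E(zv)=0$, $\|\gamma\|_1\le C$ and $Er^2\le Cn^{-\eta}$. Each instrument has either $|\gamma_j|\ge c$ or $|\gamma_j|\le Cn^{-c}$.*

*(c) $\max_{j\in\mathcal V}|b_j|=o(n^{-1/2})$, and $|b_j|\ge cn^{-\delta}$ for $j\notin\mathcal V$, where $\delta\in[0,1/2]$.*

The target is the set of valid and strongly relevant instruments,
$$\mathcal A=\{j\in\mathcal V\setminus\mathcal S:|\gamma_j|\ge c\}.$$
The instruments that LX call weakly valid lie outside $\mathcal V$. LX impose no eigenvalue bound, but some such condition is needed to identify $\gamma$ and hence $\mathcal A$.

## 3 Double Boosting

Let $\hat u$ be the 2SLS residual based on $\mathcal S$, and let $\hat v$ be the residual from regressing $x$ on a constant and $z_{\mathcal S}$. With $n$ observations, the first iteration of DB minimizes
$$\omega_j=\frac{(n\hat\rho_j^2)^{r_2}}{(nR_j^2)^{r_1}}$$
over $j\in\mathcal D$. Here $\hat\rho_j$ is the uncentered sample correlation of $z_j$ with $\hat u$, $R_j^2$ comes from regressing $\hat v$ on a constant and $z_j$, and $r_1,r_2>0$ are fixed.

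For a valid instrument, $n\hat\rho_j^2$ generally has a nondegenerate limit. Among many irrelevant instruments, one of these statistics is so close to zero that it wins.

**Proposition 1:** *Let the $z_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $(u,v)$ have a fixed nondegenerate centered normal distribution, independently of $z$. Let $x=z_1+z_2+v$ and $\mathcal S=\{1\}$. If $\ell/n^{r_1/(2r_2)}\to\infty$ and $\log\ell=o(n)$, then the first instrument chosen by DB is irrelevant with probability approaching one.*

**Proof:** Appendix A.

With $r_1=r_2=1$ and $\ell=n$, this design satisfies Assumptions 1–5 of LX. Their Theorem 2 therefore does not hold as stated.

## 4 Ladder Boosting GMM (LB-GMM)

An error in an estimate of $\beta$ enters the validity statistic of instrument $j$ multiplied by $\pi_j$. Strong instruments are thus the hardest to check, and we check them last.

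### 4.1 Ladder Boosting Algorithm

For an integer $1\le L\le n/8$, let $M_L(\xi)$ be the median of the averages of $\xi$ over $8L$ disjoint blocks of size $\lfloor n/(8L)\rfloor$ in one half of the sample. Put $\tau(L)=8K\sqrt{L/n}$. If $E\xi^2\le K^2$, then
$$\Pr\big(|M_L(\xi)-E\xi|>\tau(L)\big)\le e^{-L}. \tag{3}$$
Indeed, by Chebyshev's inequality each block average errs by more than $\tau(L)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-L}$.

For $0<\varepsilon\le1/12$, set
$$L_0=\lceil\log(q/\varepsilon)\rceil,\qquad L_1=\lceil\log(\ell/\varepsilon)\rceil,\qquad\sigma=\sqrt q\,\tau(L_0).$$

---

**Algorithm 1 (LB-GMM).** The inputs are $K$, $\varepsilon$, a level $\lambda\ge4\tau(L_1)$, and a shortlist $\mathcal R\subseteq\mathcal D$.

1. On the first half, compute $\hat\pi_j=M_{L_0}(z_jx)$ for $j\in\mathcal S$ and $\hat\pi_j=M_{L_1}(z_jx)$ for $j\in\mathcal D$. Define
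$$\mathcal C=\{j\in\mathcal D:|\hat\pi_j|\ge\lambda\},\qquad \hat I(T)=\sigma^2+\|\hat\pi_T\|^2,\qquad\hat\Lambda=1+\log^+\frac{9K^2}{\hat I(\mathcal S)}.$$

2. All further medians use the second half. Let $L_2=\lceil\log\{(1+|\mathcal C\cup\mathcal R|)/\varepsilon\}\rceil$, and compute $\tilde\pi_j=M_{L_2}(z_jx)$ and $\tilde\Gamma_j=M_{L_2}(z_jy)$ for $j\in\mathcal C\cup\mathcal R$. For a set $T$ and a level $L$, define a test as follows.

   (a) The strong learner is $F_T=\hat\pi_T'z_T/\|\hat\pi_T\|$, or zero if $\|\hat\pi_T\|=0$. Let $X=M_L(F_Tx)$ and $Y=M_L(F_Ty)$.

   (b) Let $\hat\beta$ be the point of $[-1,1]$ nearest to $Y/X$, and let $d=\min\{2,3\tau(L)/|X|\}$. If $X=0$, take $\hat\beta=0$ and $d=2$.

   (c) Instrument $j$ *passes* $(T,L)$ if
$$|\tilde\Gamma_j-\hat\beta\tilde\pi_j|\le3\tau(L_2)+|\tilde\pi_j|\,d. \tag{4}$$

3. Start with $T=\mathcal S$. Visit the $j\in\mathcal C$ in increasing order of $|\hat\pi_j|$, breaking ties by index. At each visit compute
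$$h=\frac{|\hat\pi_j|}{\hat I(T)^{1/2}},\qquad L(h)=L_0+\left\lceil\log^+\frac{\hat\Lambda}{\log(1+h^2)}\right\rceil, \tag{5}$$
and add $j$ to $T$ if it passes $(T,L(h))$.

4. With the final $T$, let $\hat{\mathcal A}$ be the set of $j\in\mathcal R$ that pass $(T,L_0)$. Compute GMM on the full sample with the instruments $\mathcal S\cup\hat{\mathcal A}$.

If a level ever exceeds $n/8$, stop and return $\hat{\mathcal A}=\emptyset$.

---

**Remark 1:** Accepting $j$ raises $\log\hat I(T)$ by $\log(1+h^2)$. Rule (5) assigns error probability in proportion to this gain. The probabilities then telescope, however many rungs there are.

### 4.2 Consistency of Ladder Boosting

**Theorem 1:** *There are an absolute constant $c_0>0$ and a constant $C_q$ depending only on $q$ for which the following holds. Suppose Assumptions 1 and 2 hold and $q\log(n\ell/\varepsilon)\le c_0n$. Let $\mathcal R$ be nonrandom, and put*
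$$\mathcal U=\mathcal R\cup\{j\in\mathcal D:|\pi_j|\ge\lambda/2\},\qquad N=1+|\mathcal U|.$$
*Suppose that every $j\in\mathcal U\setminus\mathcal V$ satisfies*
$$|b_j|\ge\frac{C_qK}{\sqrt n}\left\{\sqrt{\log\frac N\varepsilon}+G\sqrt{\log\frac{\Lambda}{\varepsilon\log G}}\right\}. \tag{6}$$
*Then, with probability at least $1-12\varepsilon$, Step 3 accepts every rung and no invalid instrument, and $\hat{\mathcal A}=\mathcal R\cap\mathcal V$.*

**Proof:** Appendix B.

**Remark 2:** The invalid instruments may outnumber the valid ones and may all agree on the same wrong value of $\beta$. Those outside $\mathcal U$ need no separation from zero.

To recover $\mathcal A$, we obtain the shortlist by a relaxed form of $L_2$ boosting. Let $\hat\Sigma$ be the Gram matrix of the first half, and start from $\gamma^{(0)}=0$. For $m=1,\dots,n$, choose $j_m$ to maximize $|\chi_j|$, where $\chi=\hat\pi-\hat\Sigma\gamma^{(m-1)}$. With $e_j$ the $j$-th coordinate vector, set
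$$\gamma^{(m)}=\frac{m-1}{m+1}\gamma^{(m-1)}+\frac{2\log n}{m+1}\operatorname{sign}(\chi_{j_m})\,e_{j_m}. \tag{7}$$

The *default tuning* uses $K=\log n$, $\varepsilon=1/n$, and the shortlist $\{j\in\mathcal D:|\gamma_j^{(n)}|\ge1/\log n\}$. It also replaces $y$ by $y/\log n$ during selection. It involves no unknown constant.

**Corollary 1:** *Suppose Assumption 3 holds with $\delta<1/2$, and $\|\pi_{\mathcal S}\|\ge c$. With the default tuning and $\lambda=\infty$, $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

**Proof:** Appendix D.

This strengthens the conclusion sought by LX: nothing outside $\mathcal A$ is selected, and nothing in $\mathcal A$ is missed. On the event $\hat{\mathcal A}=\mathcal A$, LB-GMM equals the infeasible GMM estimator based on $\mathcal S\cup\mathcal A$. It therefore inherits any limit distribution of that estimator. The endpoint $\delta=1/2$, which LX include, cannot be reached by any rule under Assumption 3, as Corollary 2 will show.

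## 5 Optimality of Ladder Boosting

### 5.1 Lower Bounds

Fix a sure strength $\mu_0\ge0$, a profile $0<\mu_1\le\dots\le\mu_s$, and further strengths $\nu_1,\dots,\nu_p\in(0,\mu_1)$, where $p\ge0$. The $\nu_i$ represent valid instruments below the screening level. Let $\mathcal P(\rho)$ be the class of centered Gaussian models such that:

- $\Sigma$ is the identity, $|\beta|\le1$, and $x$ and $y$ have variances at most $3/2$;
- $\mathcal S=\{1\}$ and $\pi_1=\mu_0$;
- $b_j=0$ on $\mathcal V$, and the nonzero strengths in $\mathcal V\setminus\mathcal S$ are exactly the $\mu_k$, $k\ge1$, and the $\nu_i$;
- every invalid instrument has $|b_j|\ge\rho$ and $|\pi_j|\le\mu_s$.

For centered jointly normal variables, $E(\xi^2\zeta^2)\le3E\xi^2E\zeta^2$. So these models satisfy Assumptions 1 and 2 with $K=3$. Define $I_k$ and $g_k$ by (1) with this $K$.

The next theorem concerns an easier task than exact selection: naming one valid instrument above the gaps.

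**Theorem 2:** *Suppose $g_k\ge g\ge2$ at $m\ge1$ indices $k_1<\dots<k_m\le s$, and*
$$\mu_0^2+(m+1)\sum_{k=1}^s\mu_k^2\le\frac12,\qquad\ell\ge2+2(m+1)s. \tag{8}$$
*If $p>0$, suppose also that $\ell$ exceeds an absolute constant, $p\le\ell^{1/4}$, $\sum_i\nu_i^2\le1/4$, and $\max_i\nu_i^2\le(\log\ell)/(32n)$. Let*
$$0<\rho\le\min\left\{\frac{\mu_{k_1}}2,\ g\sqrt{\frac{\log(m+1)}{40n}}\right\}. \tag{9}$$
*Then for every rule $\hat\jmath$ there is a model in $\mathcal P(\rho)$ under which*
$$\Pr\big(\hat\jmath\in\mathcal V\setminus\mathcal S\ \text{ and }\ |\pi_{\hat\jmath}|\ge\mu_{k_m}\big)\le\frac23 .$$

**Proof:** Appendix C.

Theorem 2 shows in particular that up to $\ell^{1/4}$ valid instruments of strength below a constant times $\sqrt{(\log\ell)/n}$ cannot bridge a gap. This is the order of the screening level $4\tau(L_1)$ for fixed $K$ and $\varepsilon$. The following remarks compare (9) with (6), for fixed small $\varepsilon$ and $\mu_1\ge2\lambda$.

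**Remark 3 (each profile):** Take any profile with $G>2$ that satisfies (8) for $m=1$, and let $g=G$. The first bound in (9) is redundant because $\mu_{k_1}\ge3g/\sqrt n$. So violations of order $G/\sqrt n$ are necessary for that profile. By (2), the second term of (6) exceeds this by at most a factor of order $\sqrt{\log\log n}$. If $G\ge n^c$ and $N\le n^C$, the whole of (6) has order $G/\sqrt n$, and the bounds match up to a constant.

**Remark 4 (the iterated logarithm):** The remaining factor cannot be removed in general. Given $G\ge2$ and $\mu_0\ge\lambda$ with $(2+2G^2)I_0\le1/4$, take
$$s=m=\left\lfloor\frac{\log\{1/(4I_0)\}}{\log(2+2G^2)}\right\rfloor,\qquad\mu_k=G\sqrt{I_{k-1}},$$
and $\ell\ge2+2m(m+1)$. Then $(m+1)I_m\le(2+2G^2)^mI_0\le1/4$, so (8) holds. The first bound in (9) is redundant because $nI_0\ge\log\ell$. Moreover,
$$\Lambda\le3.5\log\{1/(4I_0)\}\le14(m+1)\log G.$$
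Thus violations of order $G\sqrt{\log(\Lambda/\log G)/n}$ are necessary.

**Remark 5 (the number of candidates):** The first term of (6) is needed to classify all candidates. Use the Gaussian reduced form (16) below with $\beta=0$, a sure instrument of strength $1/2$, and $N-1$ instruments of strength $1/(2\sqrt{N-1})\ge2\lambda$. Compare $\Gamma=0$ with the $N-1$ models in which one of these instruments has $\Gamma_j=\rho\le1/2$. Each Kullback–Leibler divergence is $n\rho^2$. By Lemma 4, no rule classifies them all with probability above $2/3$ in every model when $n\rho^2\le(\log N)/10$.

### 5.2 The Boundary in the Local-to-Zero Framework

**Assumption 4:** *$\log\ell\asymp n^{1-\eta}$, and at most $n^C$ instruments have $|\pi_j|\ge n^{-1/2}$. For some $\alpha_0\in[0,1/2]$, $\|\pi_{\mathcal S}\|+n^{-1/2}\asymp n^{-\alpha_0}$. A fixed number $J$ of instruments in $\mathcal V\setminus\mathcal S$ have nonzero strength, of exact orders $n^{-\alpha_1},\dots,n^{-\alpha_J}$. The smallest of $\alpha_1,\dots,\alpha_J$ is zero, and none equals $\eta/2$.*

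An empty sure set corresponds to $\alpha_0=1/2$. Under Assumption 3, $\pi'\Sigma^{-1}\pi$ is bounded. So the polynomial count holds whenever the largest eigenvalue of $\Sigma$ grows at most polynomially.

**Definition 2 (Gap exponent):** Let $w$ be the largest distance between neighboring points of
$$\mathcal E=\{\alpha_0\}\cup\{\alpha_j:\alpha_j<\min(\alpha_0,\eta/2)\},$$
with $w=0$ if $\alpha_0=0$.

**Corollary 2:** *Fix $\eta$, $\delta$ and $\alpha_0,\dots,\alpha_J$.*

*(a) If $\delta+w<1/2$, then LB with the default tuning and $\lambda=4\tau(L_1)$ has $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ along every sequence of models satisfying Assumptions 3 and 4.*

*(b) If $\delta+w\ge1/2$, then for every rule $\hat\jmath$ there is a sequence of models satisfying Assumptions 3 and 4 along which $\limsup\Pr(\hat\jmath\in\mathcal A)\le2/3$.*

**Proof:** Appendix D.

For example, let $\eta=0.9$ and let the sure set be empty. If the valid exponents are $0.4,0.3,0.2,0.1,0$, then $w=0.1$ and LB recovers $\mathcal A$ for every $\delta<0.4$. If the four weak instruments are removed, then $w=1/2$ and no rule is consistent even for $\delta=0$. Weakly relevant instruments, which DB is designed to discard, can therefore decide whether selection is possible.

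## 6 Conclusions

With one endogenous regressor, the smallest violation that can be screened out is governed by the widest gap in the strengths of the valid instruments and by the number of detectable candidates. Ladder Boosting attains the resulting boundary without knowing the gap or the size of the violations.

The constants in the algorithm are conservative, and we have not studied its numerical performance. Its oracle property requires separated violations and does not give uniformly valid inference without them (Leeb and Pötscher 2005; Armstrong and Kolesár 2021). We have not treated several endogenous regressors.

## 7 Appendix

### A. Proof of Proposition 1

The initial estimator satisfies $\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_iz_{1i}u_i+o_p(1)$. Hence
$$n^{-1/2}\sum_iz_{2i}\hat u_i=n^{-1/2}\sum_i(z_{2i}-z_{1i})u_i+o_p(1),$$
and $n\hat\rho_2^2$ converges in distribution to $2\chi_1^2$. Since $R_2^2\le1$, the variable $n^{r_1}\omega_2$ is bounded away from zero in probability.

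Condition on the observations of $(z_1,z_2,u,v)$. For $j\ge3$, let $Z_j$ be the vector of observations of $z_j$, and put
$$\xi_j=Z_j'\hat u/\|\hat u\|,\qquad\zeta_j=Z_j'\hat v/\|\hat v\|.$$
These pairs are independent, identically distributed, centered and log-concave, with unit variances. Their correlation converges in probability to $\operatorname{corr}(u,z_2+v)\in(-1,1)$.

An isotropic log-concave density on $\mathbb R^2$ is bounded below by an absolute positive constant on the ball of radius $1/9$ about the origin (Lovász and Vempala 2007, Theorem 5.14). So for some $c_1>0$, with probability approaching one, the conditional density of $(\xi_j,\zeta_j)$ is at least $c_1$ on $[-c_1,c_1]^2$.

Choose $t_n$ with $\ell t_n\to\infty$ and $t_n=o(n^{-r_1/(2r_2)})$. Each event $\{|\xi_j|\le t_n,\ |\zeta_j|\ge c_1/2\}$ then has conditional probability at least $2c_1^2t_n$. With probability approaching one, one of them occurs.

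By Hoeffding's inequality and $\log\ell=o(n)$, we also have $\min_j\|Z_j\|^2\ge n/2$ with probability approaching one. Then $n\hat\rho_j^2\le2\xi_j^2$. Since $\hat v$ has mean zero and $z_j^2\le3$, we have $nR_j^2\ge\zeta_j^2/3$. Thus some $j\ge3$ has $\omega_j\le Ct_n^{2r_2}=o(n^{-r_1})$, which is below $\omega_2$ with probability approaching one. □

### B. Proof of Theorem 1

Take $c_0$ small enough that $\sigma\le K$ and $L_0,L_1,L_2\le n/8$. By (3), with probability at least $1-2\varepsilon$,
$$\|\hat\pi_{\mathcal S}-\pi_{\mathcal S}\|\le\sigma,\qquad\max_{j\in\mathcal D}|\hat\pi_j-\pi_j|\le\tau(L_1)\le\lambda/4. \tag{10}$$
Condition on a first half that satisfies (10). Then $\mathcal C$ contains every rung, $\mathcal C\subseteq\mathcal U$, $\mathcal C\cap\mathcal V\subseteq\mathcal H$, and
$$\tfrac34|\hat\pi_j|\le|\pi_j|\le\tfrac54|\hat\pi_j|\qquad(j\in\mathcal C). \tag{11}$$

Define the *oracle run* as Steps 3 and 4 with each test replaced by the correct decision. Its successive sets are $\mathcal S=T_0\subset T_1\subset\dots\subset T_M$. These sets, and all pairs $(T,L)$ that the oracle run uses, are nonrandom given the first half. Each such $T$ lies in $\mathcal H$ and satisfies
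$$\|\hat\pi_T-\pi_T\|\le\sigma+\tfrac14\|\hat\pi_T\|. \tag{12}$$
As $\|\pi_T\|\le K$, this gives $\|\hat\pi_T\|\le8K/3$ and $\hat I(T)\le9K^2$.

Every $h$ in the oracle run therefore has $h^2\ge\lambda^2/(9K^2)\ge1/n$. Also $\hat\Lambda\le1+\log n$. So $L(h)\le L_0+1+\log\{2n(1+\log n)\}$, which is at most $n/8$ for small $c_0$.

**Lemma 1:** *The sum of $e^{-L}$ over the distinct pairs $(T,L)$ in the oracle run is at most $4\varepsilon$.*

**Proof:** For $1\le i\le M$, define $h_i>0$ by $1+h_i^2=\hat I(T_i)/\hat I(T_{i-1})$. Candidates are visited in increasing order of $|\hat\pi_j|$, so each one visited while $T=T_{i-1}$ has $h\le h_i$. The levels paired with $T_{i-1}$ are thus integers no smaller than $L(h_i)$. They contribute at most
$$2e^{-L(h_i)}\le2\varepsilon\log(1+h_i^2)/\hat\Lambda .$$
The sum over $i$ is $2\varepsilon\log\{\hat I(T_M)/\hat I(\mathcal S)\}/\hat\Lambda\le2\varepsilon$. The levels paired with $T_M$ are at least $L_0$, and contribute at most $2\varepsilon$. □

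By (3), Assumption 1 and Lemma 1, with conditional probability at least $1-10\varepsilon$,
$$|X-E(F_Tx)|\le\tau(L),\qquad|Y-E(F_Ty)|\le\tau(L) \tag{13}$$
for every pair in the oracle run, and
$$|\tilde\pi_j-\pi_j|\le\tau(L_2),\qquad|\tilde\Gamma_j-\Gamma_j|\le\tau(L_2)\qquad(j\in\mathcal C\cup\mathcal R). \tag{14}$$
Expectations here are conditional on the first half. We work on this event from now on.

**Lemma 2:** *For every pair $(T,L)$ in the oracle run,*
$$|\hat\beta-\beta|\le d\le17\sqrt q\,\tau(L)\,\hat I(T)^{-1/2}.$$

**Proof:** Assumption 2 gives $|E(F_Tu)|\le\|b_{\mathcal H}\|\le\tau(L)$. With (13) and $|\beta|\le1$, we obtain $|Y-\beta X|\le3\tau(L)$. Projection onto $[-1,1]$ cannot increase the distance to $\beta$, and leaves it at most 2. This proves the first inequality.

For the second, note that $\sigma\le\sqrt q\,\tau(L)$. If $\|\hat\pi_T\|\ge8\sqrt q\,\tau(L)$, then (12) and (13) give
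$$X\ge\tfrac34\|\hat\pi_T\|-\sigma-\tau(L)\ge\tfrac12\|\hat\pi_T\|\ge\hat I(T)^{1/2}/(2\sqrt2).$$
So $d\le6\sqrt2\,\tau(L)\hat I(T)^{-1/2}$. Otherwise $\hat I(T)\le65q\,\tau(L)^2$, and the claim follows from $d\le2$. □

**Lemma 3:** *Whenever the oracle run examines $j$ with the pair $(T,L)$,*
$$\frac{\pi_j^2L}{\hat I(T)}\le C\,G^2\log\frac{q\Lambda}{\varepsilon\log G}$$
*for an absolute constant $C$.*

**Proof:** By (10) and $K^2/n\le\sigma^2$, we have $I_0\le3\hat I(\mathcal S)$. Together with (11), this gives
$$\hat I(T)\ge I_{k-1}/3\quad\text{if $T$ contains rungs }1,\dots,k-1. \tag{15}$$
It also gives $\hat\Lambda\le1+\log(27K^2/I_0)\le3\Lambda$.

In Step 4, $T$ contains all rungs. So $\pi_j^2/\hat I(T)\le3\mu_{s+1}^2/I_s\le3G^2$. As $L=L_0$, the claim follows from (2).

In Step 3, let $k$ be the smallest index of a rung that was not visited strictly before $j$, with $k=s+1$ if there is none. If $k\le s$, the visiting order and (11) give $|\hat\pi_j|\le\frac43\mu_k$. If $k=s+1$, the same bound follows from (11) directly. By (15), $h\le\frac43\sqrt3\,g_k\le3G$.

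Since $\log(1+t)/t$ is decreasing, $\log(1+9G^2)/\log(1+h^2)\le9G^2/h^2$. Hence
$$L(h)\le L_0+1+\log^+\frac{\hat\Lambda}{\log(1+9G^2)}+\log\frac{9G^2}{h^2}.$$
Using $h^2\log(9G^2/h^2)\le9G^2$, we get
$$h^2L(h)\le9G^2\left(L_0+2+\log\frac{3\Lambda}{2\log G}\right).$$
The claim follows from (2) and $\pi_j^2/\hat I(T)\le\frac{25}{16}h^2$. □

**Proof of Theorem 1:** Evaluate (4) at any test of the oracle run. We have
$$\tilde\Gamma_j-\hat\beta\tilde\pi_j-b_j=(\tilde\Gamma_j-\Gamma_j)-\beta(\tilde\pi_j-\pi_j)-(\hat\beta-\beta)\tilde\pi_j .$$
By (14) and Lemma 2, the absolute value is at most $2\tau(L_2)+|\tilde\pi_j|d$. A valid instrument has $|b_j|\le\tau(L_2)$, so it passes.

Conversely, if $j$ passes, then (14) and $d\le2$ give
$$|b_j|\le5\tau(L_2)+2|\tilde\pi_j|d\le9\tau(L_2)+2|\pi_j|d .$$
Now $L_2\le2\log(N/\varepsilon)$. By Lemmas 2 and 3, the last bound is strictly smaller than the right side of (6) when $C_q$ is large enough. Since $j\in\mathcal U$, it must be valid.

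Every test along the oracle run thus returns the correct decision. By induction over the visits, the actual run coincides with the oracle run. The total failure probability is at most $12\varepsilon$. □

### C. Proof of Theorem 2

**Lemma 4:** *Let $Q_0,\dots,Q_m$, $m\ge1$, satisfy $\mathrm{KL}(Q_i\|Q_0)\le\frac1{10}\log(m+1)$. For disjoint events $B_0,\dots,B_m$, we have $\min_iQ_i(B_i)\le0.62$.*

**Proof:** For $m\ge3$, Fano's inequality bounds the average of the $Q_i(B_i)$ by $0.1+\log2/\log(m+1)\le0.6$. For $m\le2$, Pinsker's inequality gives $Q_0(B_0)+Q_1(B_1)\le1+\sqrt{(\log3)/20}<1.24$. □

**Proof of Theorem 2:** First let $p=0$. We construct $m+1$ models of the form
$$(x,y)'=(\pi'z,\ \Gamma'z)'+W, \tag{16}$$
where $z$ and $W\in\mathbb R^2$ are independent standard normal vectors.

The vector $\pi$ is the same in all models, with $\pi_1=\mu_0$. Block 0 has one instrument with $\pi_j=\mu_k$ for each $k=1,\dots,s$. For $1\le i\le m$, block $i$ has one instrument with $\pi_j=\mu_k$ for each $k=k_i,\dots,s$. The blocks are disjoint subsets of $\mathcal D$. All other coordinates of $\pi$ and $\Gamma$ are zero.

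Put $\Delta_0=0$ and $\Delta_i=2\rho/\mu_{k_i}\le1$. Since $\mu_{k_{i+1}}\ge2\sqrt{I_{k_{i+1}-1}}\ge2\mu_{k_i}$, we have $\Delta_{i+1}\le\Delta_i/2$ for $i\ge1$.

In model $i$, let $\beta=\Delta_i$ and $\Gamma_1=\Delta_i\mu_0$. Give each member of block $i'$ the value $\Gamma_j=\Delta_{i'}\pi_j$, with one exception: if $i\ge1$, the members of block 0 with $k<k_i$ have $\Gamma_j=\Delta_i\pi_j$.

In model $i$, block $i$ and these exceptional members are valid. Their strengths are exactly $\mu_1,\dots,\mu_s$. If $i\ge1$, the rest of block 0 has violations at least $\Delta_i\mu_{k_i}=2\rho$. A block $i'\notin\{0,i\}$ has violations at least
$$|\Delta_{i'}-\Delta_i|\,\mu_{k_{i'}}\ge\tfrac12\Delta_{i'}\mu_{k_{i'}}=\rho .$$
The variance bounds follow from (8). So all the models belong to $\mathcal P(\rho)$.

Let $Q_i$ be the law of the $2n$ observations in model $i$. For $i\ge1$, models $i$ and 0 differ only in $\Gamma_1$ and the exceptional coordinates. Therefore
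$$\mathrm{KL}(Q_i\|Q_0)=n\Delta_i^2\Big(\mu_0^2+\sum_{1\le k<k_i}\mu_k^2\Big)\le\frac{4n\rho^2}{g^2}\le\frac{\log(m+1)}{10}.$$
The exceptional members have strength at most $\mu_{k_m}/2$. So success in model $i$ implies the event $B_i$ that $\hat\jmath$ lies in block $i$. Lemma 4 proves the case $p=0$.

Now let $p>0$. At least $\ell/2$ coordinates are unused. From them form $p$ disjoint groups, each of size at least $\ell/(4p)$. Let the random vector $a$ equal $\nu_t$ at one uniformly chosen coordinate of group $t$, independently over $t$, and zero elsewhere.

In model $i$, put $\theta=(1,\Delta_i)'$ and replace $W$ by $\theta a'z+W^*$. Here $W^*$ is independent of $z$ and centered normal with covariance $\mathrm{Id}-\|a\|^2\theta\theta'$, which is positive definite because $\|a\|^2\|\theta\|^2\le1/2$. The new $W$ is still standard normal and independent of the coordinates already used. The added instruments are valid and have strengths $\nu_t<\mu_1$. So each resulting model belongs to $\mathcal P(\rho)$, and success still implies $B_i$.

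Let $H_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation with respect to the unmodified model $i$ is
$$\mathcal L_a=\sum_{k\ge0}(\|\theta\|\|a\|)^k\,H_k\!\left(\frac{\theta'W}{\|\theta\|}\right)H_k\!\left(\frac{a'z}{\|a\|}\right).$$
Standard normal variables with correlation $t$ satisfy $E[H_k(\xi)H_k(\zeta)]=t^k$. Under the unmodified model we thus have
$$E(\mathcal L_a\mathcal L_{\tilde a})=(1-\|\theta\|^2a'\tilde a)^{-1}\le\exp(4a'\tilde a),$$
since $0\le\|\theta\|^2a'\tilde a\le1/2$ and $\|\theta\|^2\le2$.

Let $\bar Q_i$ be the mixture over $a$ of the laws of the sample, and let $\tilde a$ be an independent copy of $a$. Since $\exp(8n\nu_t^2)\le\ell^{1/4}$,
$$1+\chi^2(\bar Q_i\|Q_i)\le E\exp(8n\,a'\tilde a)\le\left(1+\frac{4p}{\ell}\,\ell^{1/4}\right)^p\le\exp(4\ell^{-1/4}).$$
For $\ell$ above an absolute constant, the total variation distance is therefore at most $0.04$. Some $i$ then has $\bar Q_i(B_i)\le0.66$, and some value of $a$ gives a probability no larger. □

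### D. Proofs of Corollaries 1 and 2

Under Assumption 3 and the default tuning, Assumptions 1 and 2 hold for large $n$ whenever $|\mathcal H|$ is bounded. This follows from the Cauchy–Schwarz inequality and $K\to\infty$. The sample size condition of Theorem 1 also holds. After the rescaling of $y$, invalid instruments have violations at least $cn^{-\delta}/\log n$.

**Lemma 5:** *Under Assumption 3, the default shortlist equals $\mathcal R^*=\{j\in\mathcal D:|\gamma_j|\ge c\}$ with probability approaching one.*

**Proof:** Let $B=\log n$, so that $\|\gamma\|_1\le B$ for large $n$. Define
$$\hat f(t)=\tfrac12t'\hat\Sigma t-\hat\pi't,\qquad f(t)=\tfrac12t'\Sigma t-\gamma'\Sigma t .$$
Recursion (7) is the Frank–Wolfe algorithm for $\hat f$ on $\{\|t\|_1\le B\}$. For a convex objective with curvature constant $C_f$, its error after $m$ steps is at most $2C_f/(m+2)$ (Jaggi 2013, Theorem 1). Here $C_f$ is the maximum of $(t-\tilde t)'\hat\Sigma(t-\tilde t)$ over the ball, which is at most $4B^2\max_j\hat\Sigma_{jj}$.

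Bernstein's inequality gives $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|=O_p(n^{-\eta/2})$. We also have $\pi-\Sigma\gamma=E(zr)$. So (10), which uses only the coordinatewise moment bounds, gives $\|\hat\pi-\Sigma\gamma\|_\infty=O_p(Bn^{-\eta/2})$. Thus $|\hat f-f|=O_p(B^2n^{-\eta/2})$ uniformly on the ball, and
$$\tfrac c2\|\gamma^{(n)}-\gamma\|^2\le f(\gamma^{(n)})-f(\gamma)=O_p(B^2n^{-\eta/2}).$$
By Assumption 3(b), thresholding at $1/\log n$ recovers $\mathcal R^*$. □

It therefore suffices to apply Theorem 1 with the nonrandom shortlist $\mathcal R^*$. This set has at most $C/c$ members, and $\mathcal R^*\cap\mathcal V=\mathcal A$.

**Proof of Corollary 1:** With $\lambda=\infty$, we have $\mathcal H=\mathcal S$ and there are no rungs. Both $N$ and $G$ are bounded. The right side of (6) is $n^{-1/2+o(1)}$, so (6) holds for large $n$ when $\delta<1/2$. □

**Proof of Corollary 2:** (a) Here $\lambda=n^{-\eta/2+o(1)}$ and $|\mathcal H|\le q+J$. For large $n$, the rungs are the valid instruments in $\mathcal D$ with exponent below $\eta/2$.

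A rung with exponent at least $\alpha_0$ has gap $O(1)$. A rung with exponent $\alpha<\alpha_0$ is preceded by information of order at least $n^{-2\alpha'}$, where $\alpha'$ is the next larger point of $\mathcal E$. Its gap is therefore $O(n^w)$. Finally, $g_{s+1}=O(1)$ because some rung has exponent zero. So $G=O(n^w)$.

Since $N$ is at most polynomial, the right side of (6) is at most $n^{w-1/2+o(1)}$. Theorem 1 applies when $\delta+w<1/2$.

(b) Use the Gaussian models of Theorem 2 with $m=1$, in which $\gamma=\pi$ and $r=0$. Take $\mu_0=\kappa n^{-\alpha_0}/4$ and valid strengths $\kappa n^{-\alpha_j}$, with the constant $\kappa>0$ small enough for (8). Strengths with $\alpha_j<\eta/2$ form the profile. The others serve as the $\nu_i$, and they meet the conditions of Theorem 2 for large $n$. When $\alpha_0=1/2$ we may instead take $\mu_0=0$. The sure instrument is then independent noise, which covers the case of an empty sure set.

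If $w>0$, take neighbors $\alpha<\alpha'$ in $\mathcal E$ at distance $w$, and let $k$ be the first index in the profile with exponent $\alpha$. Then $I_{k-1}=O(n^{-2\alpha'})$. If $w=0$, let $k$ be the first index with exponent zero, so that $g_k\to4$. In both cases $g_k\ge\max(2,c_1n^w)$ for large $n$ and some $c_1>0$.

Take $k_1=k$, $g=g_k$ and $\rho=c_2n^{w-1/2}$. For small $c_2>0$, (9) holds, since $\mu_k\ge3g_k/\sqrt n$. As $\delta+w\ge1/2$, we have $\rho\ge c_2n^{-\delta}$. The models constructed in Appendix C have at most $2J+1$ nonzero first stage coefficients. They therefore satisfy Assumptions 3 and 4 with constants that do not depend on $n$.

Every member of $\mathcal A$ is valid and has strength $\kappa\ge\mu_k$. For each large $n$, Theorem 2 supplies one of these models with $\Pr(\hat\jmath\in\mathcal A)\le2/3$. □
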